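# A Conditional log n Threshold for Computing Efficient Treatment-Effect Estimators under Non-Gaussian Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

With a structured outcome mean and independent non-Gaussian errors, efficiency bounds for the average treatment effect (ATE) can be far below the variance of least squares. This paper asks whether that gain is computable when the number $k$ of mean parameters grows. We use an additive model with four categorical covariates, with $k\to\infty$ and $k/n$ below a small constant, and measure risk by truncated squared error. For each $\delta>0$ we construct known, analytic error densities of bounded Fisher information for which the pooled efficiency bound is at most about $\delta$ times the unrestricted bound. An exponential-time estimator attains the pooled bound within a factor $1+\delta$. Any estimator that improves on the unrestricted bound by a factor $1-\delta$ yields a test for noisy 3XOR with linearly many equations.

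If that testing problem is exponentially hard, least squares is nearly minimax among polynomial-time estimators for these densities whenever $k/\log n\to\infty$. If it is only superpolynomially hard, the same holds for one fixed density with $k$ proportional to $n$. The logarithmic threshold cannot be lowered. In any linear model with $k=O(\log n)$, known error densities of bounded variance and information, and $\ell_1$-consistent least squares, polynomially many operations approach the minimax risk to any fixed accuracy.

## 1 Introduction

An error distribution that is independent of the covariates carries information that least squares ignores. In fixed dimension, that information can be recovered by estimating a one-dimensional score (Stone, 1975; Bickel, 1982). Kim (2026) develops this idea for the ATE and orders the efficiency bounds of three nested models,
$$\mathcal B_{\rm pool}\le \mathcal B_{\rm arm}\le \mathcal B_{\rm np}.$$
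The first has a structured mean and a common error law. The second has a separate error law in each arm. The third is unrestricted, and its bound is the variance of augmented inverse-probability weighting (AIPW). Kim attains $\mathcal B_{\rm arm}$ with two univariate density estimates and leaves the case of a growing basis open.

We study how far that theory can extend. We give the estimator the error density and keep its Fisher information bounded, so neither density estimation nor nonregular rates can explain a failure. What remains is the cost of computation.

There are three contributions. First, we give an example in which the minimax risk is essentially $\mathcal B_{\rm pool}$, while any appreciable improvement on $\mathcal B_{\rm np}$ solves noisy 3XOR. The reduction is unconditional. If noisy 3XOR is hard, the three bounds collapse to the largest one for polynomial-time estimators. This occurs even for a single analytic density that does not change with $n$, when $k$ is a small constant multiple of $n$.

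Second, we locate the dimension at which this can begin. Under exponential hardness it occurs as soon as $k/\log n\to\infty$, with densities that depend on $n$ but have uniformly bounded variance and information.

Third, we prove a converse for general linear designs with $\ell_1$-consistent least squares. For known error densities of bounded variance and information, $2^{O(k)}\mathrm{poly}(n)$ operations suffice to approach the minimax truncated risk. Hence no such example exists with $k=O(\log n)$.

The construction is a worst case and its constants are large. It does not suggest that familiar laws such as Student's $t$ are difficult. Section 2 reviews related work, Sections 3 and 4 state the results, and the Supplementary Material contains the proofs.

## 2 Existing approaches to limits on efficiency

Table 1 places the result among earlier limits for regression.

**Table 1.** Limits on efficient regression estimation.

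| Approach | Estimators covered | Typical conclusion |
|---|---|---|
| Semiparametric bounds | Regular, fixed dimension | Optimal variance, ignoring computation |
| Proportional asymptotics | M-estimators, first-order methods | Exact risk within a class |
| Statistical-query bounds | Query algorithms | Polynomial gaps in sample size |
| This paper | All fast algorithms, under a hardness hypothesis | Nearly exact ATE risk at bounded information |

### 2.1 Efficiency in fixed and growing dimension

Hahn (1998) derives the unrestricted bound, and Athey et al. (2023) exploit a common error shape in randomized experiments. Donoho and Montanari (2016) show that M-estimators exceed the classical variance when $k$ is proportional to $n$. In that regime, Barbier et al. (2019) exhibit generalized linear models where message passing falls short of the Bayes risk, and Celentano, Montanari and Wu (2020) give lower bounds for general first-order methods. These computational limits concern particular classes of algorithms.

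### 2.2 Computational lower bounds

The closest result we know is that of Diakonikolas et al. (2025). They prove a statistical-query lower bound for regression with independent discrete Gaussian errors. Those errors have atoms, and the target is the whole coefficient vector. Compton and Schramm (2026) propose a planted regression problem as a barrier for adaptive regression. Hiding information in periodic structure is also the idea behind continuous learning with errors (Bruna et al., 2021), and we borrow that idea.

Bounded Fisher information creates a further difficulty. In our construction the period is only a constant factor smaller than the standard error of a nuisance coefficient. The data therefore leak a constant fraction of the hidden signs, and the reduction must reproduce that leakage.

Four known devices enter the proof:

- moving Gaussian noise onto the secret (Brakerski and Döttling, 2020);
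- simulating noisy leakage by revealing random coordinates (Duc, Dziembowski and Faust, 2014);
- closing a set of variables in a sparse system (Alekhnovich and Razborov, 2001);
- combining equations that share a variable (see Bresler and Harbuzova, 2026).

Our converse approximates the best equivariant estimator (Pitman, 1939; Girshick and Savage, 1951). It uses the principle of Chatterjee and Diaconis (2018) that relative entropy controls the cost of importance sampling.

## 3 Structured model, efficiency bounds, and computational lower bound

### 3.1 Causal target and outcome model

We observe $n$ independent copies of $(W,A,Y)$, with $W=(S,U)$. The confounder $S$ is Bernoulli$(1/2)$. For a fixed $\rho\in[0,1)$, the propensity score is
$$g(W)=\{1+\rho(2S-1)\}/2.$$
The vector $U$ is uniform on $\{1,\dots,K\}^4$ and independent of $(A,S)$. The outcome follows
$$Y=\tau A+\gamma S+\theta(U)+\varepsilon,\qquad \theta(u)=\sum_{j=1}^4\theta_{j,u_j}. \tag{1}$$
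The error is independent of $(A,W)$, with density $f$, mean zero, variance $v$ and Fisher information $I=\int f'^2/f$. Under consistency and conditional exchangeability, the ATE is $\tau$. After removing three redundant levels, the mean has $k=4K-1$ parameters. Let $\Theta$ be the set where every coefficient in (1) lies in $[-1,1]$.

### 3.2 The three efficiency bounds

Define
$$H=\frac A{g(W)}-\frac{1-A}{1-g(W)}=\frac{2\{(2A-1)-\rho(2S-1)\}}{1-\rho^2},\qquad V=\mathbb EH^2=\frac4{1-\rho^2}.$$
Then $\mathbb E(H\mid W)=0$, $\mathbb E(HA)=1$, and $\bar H=\mathbb E(H\mid A)=2(2A-1)$. Both $H$ and $\bar H$ lie in the span of the regressors. With $\psi=-f'/f$, the canonical gradients in Kim's three models are
$$H\psi(\varepsilon)/I,\qquad \bar H\varepsilon+(H-\bar H)\psi(\varepsilon)/I,\qquad H\varepsilon.$$
Their variances are
$$\mathcal B_{\rm pool}=\frac VI,\qquad \mathcal B_{\rm arm}=4v+\frac{V-4}I,\qquad \mathcal B_{\rm np}=Vv. \tag{2}$$
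For a truncation level $M$, we measure performance by
$$\mathcal R_n(\hat\tau)=\sup_\Theta\ \mathbb E\min\{n(\hat\tau-\tau)^2,M\}.$$
Estimators may use $f$ and the law of $(A,W)$. Lower bounds therefore also apply when these are unknown, and to untruncated mean squared error.

### 3.3 Computational conditions

An instance of $\mathrm{XOR}(N,C,\kappa_0)$ consists of $\lceil CN\rceil$ independent uniform three-element subsets of $\{1,\dots,N\}$, called clauses, each with a label $\pm1$. Under the *null* law, the labels are independent fair signs. Under the *planted* law, a secret $s$ is uniform on $\{\pm1\}^N$. The label of $\{x,y,z\}$ is then $s_xs_ys_z$ times an independent sign of mean $\kappa_0$. The advantage of a test is the absolute difference between its two acceptance probabilities.

Algorithms may be randomized and nonuniform. Running time counts bit operations, and real inputs are read through their binary digits.

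**(H1) Superpolynomial hardness.** For some $\kappa_0\in(0,1)$ and every fixed $C$, every sequence of tests with running time $\mathrm{poly}(N)$ has advantage $o(1)$.

**(H2) Exponential hardness.** The same holds for running time $2^{o(N)}$.

These unproved hypotheses are versions of the sparse noisy-parity assumptions originating with Feige (2002) and Alekhnovich (2003). Linear-degree sum-of-squares lower bounds support (H2) (Schoenebeck, 2008).

### 3.4 The error law

For a large integer $\lambda$ and an integer $q\ge\lambda^{20}$, set
$$\kappa=\lambda^{-1},\qquad p=\lambda^4/q,\qquad \omega=(\lambda^7q)^{1/2},\qquad h=2\pi/\omega,\qquad L=p^{-1/4}.$$
Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density, and let $\bar\varphi_\sigma$ be its convolution with the uniform law on $[-h/2,h/2]$. Define
$$f^{(q)}=(1-p)\varphi_1+pf_*,\qquad f_*(y)=\bar\varphi_L(y)(1+\kappa\cos\omega y). \tag{3}$$
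This is a contaminated normal law whose rare outliers are slightly heaped on a fine grid.

### 3.5 Main result

**Theorem 3.1 (Reduction from noisy 3XOR).** Fix $\rho\in[0,1)$ and $\delta,\kappa_0\in(0,1)$. There are constants $\lambda,C_0,M_0$ such that, for every $q\ge\lambda^{20}$, the density $f^{(q)}$ is symmetric, positive and real analytic, with
$$|v-1|\le\delta,\qquad 1/\delta\le I\le C_0.$$
Let $K\to\infty$ with $q=\lfloor n/K\rfloor\ge\lambda^{20}$, take $f=f^{(q)}$ in (1), and fix $M\in[M_0,\infty)$. For all sufficiently large $n$:

(a) The minimax risk satisfies
$$(1-\delta)\mathcal B_{\rm pool}\le\inf_{\hat\tau}\mathcal R_n(\hat\tau)\le(1+\delta)\mathcal B_{\rm pool}.$$
The upper bound is achieved in time $C_0^K\,\mathrm{poly}(n)$.

(b) Least squares satisfies $\mathcal R_n\le(1+\delta)\mathcal B_{\rm np}$.

(c) Any estimator with running time $T$ and $\mathcal R_n\le(1-\delta)\mathcal B_{\rm np}$ yields a test for $\mathrm{XOR}(5K,C_0,\kappa_0)$ with running time $\mathrm{poly}(n,T)$ and advantage at least $\delta/M_0$.

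**Corollary 3.2 (Collapse of the nested bounds).** In the setting of Theorem 3.1, with $\kappa_0$ taken from the relevant hypothesis,
$$\mathcal R_n(\hat\tau)>(1-\delta)\mathcal B_{\rm np}\quad\text{for all large }n$$
in each of the following cases.

(i) Hypothesis (H2) holds, $K/\log n\to\infty$, and $\hat\tau$ runs in time $2^{o(K)}$. This includes every polynomial-time estimator.

(ii) Hypothesis (H1) holds, $K\ge n^\alpha$ for some $\alpha>0$, and $\hat\tau$ runs in polynomial time.

If $K=\lfloor n/q\rfloor$ for a fixed $q\ge\lambda^{20}$, case (ii) applies with an error density that does not depend on $n$.

### 3.6 Interpretation and scope

Take $\rho=0.8$, so that the propensity scores are $0.1$ and $0.9$. For small $\delta$, the three bounds in (2) are close to $0$, $4$ and $11.1$. Under Corollary 3.2, the best polynomial-time risk is close to $11.1$. Thus neither structured bound is computably attainable, although the mean is correct, overlap holds, and both error restrictions are valid.

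The conclusion does not depend on exceptional coefficient values. A regression-equivariant estimator has constant risk, so for such an estimator the lower bound holds at every parameter value.

## 4 Estimation at exponential cost

### 4.1 Attaining the pooled bound

Split the sample into parts $\mathcal I_1,\mathcal I_2,\mathcal I_3$, the first two of size $\lfloor n/\lambda\rfloor$. Fix $b\in h\mathbb Z\cap[\sqrt L,2\sqrt L]$, and let $H'$ be $H$ with $A$ and $S$ interchanged.

Let $\tilde\tau$ and $\tilde\gamma$ be the averages of $HY$ and $H'Y$ over $\mathcal I_1$, and put $\tilde Y=Y-\tilde\tau A-\tilde\gamma S$. For a vector of phases $\vartheta\in\{2\pi l/\lambda:0\le l<\lambda\}^{4K}$, write $\vartheta(u)=\sum_j\vartheta_{j,u_j}$ and
$$\chi_i(\vartheta)=1\{|\tilde Y_i|>b\}\exp[\mathrm i\{\omega\tilde Y_i-\vartheta(U_i)\}].$$
Find $\hat\vartheta$ maximizing $\sum_{\mathcal I_2}\operatorname{Re}\chi_i(\vartheta)$ by exhaustive search. The estimator in Theorem 3.1(a) is
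$$\hat\tau=\tilde\tau+\frac{\sum_{\mathcal I_3}H_i\operatorname{Im}\chi_i(\hat\vartheta)}{\omega\sum_{\mathcal I_3}\operatorname{Re}\chi_i(\hat\vartheta)}, \tag{4}$$
with the ratio set to zero if its denominator vanishes. Only the search over $\lambda^{4K}$ phase vectors is expensive.

### 4.2 General linear means

Now let $\mathbf Y=\mathbf X\beta+\boldsymbol\varepsilon$, where $\mathbf X$ is $n\times k$. The design consists of $\mathbf X$ and the treatment indicators, and its law does not involve $\beta$. Given the design, the errors are independent. They have known, centered, absolutely continuous densities $f_{A_i}$, with variances at most $v$ and Fisher informations at most $I$. The two arms may have different densities.

The target is a known contrast $\tau=c^\top\beta$. This covers the ATE when the effect is constant or the covariate law is known. Define $\mathcal R_n$ over any parameter set containing $[-1,1]^k$, and put
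$$\eta_n=\mathbb E\min\{1,\|\hat\beta_{\rm LS}-\beta\|_1\},$$
reading the minimum as one when $\mathbf X$ is rank deficient.

**Theorem 4.1 (Approximating the minimax risk).** There is a universal constant $C$ such that, for every $M<\infty$ and integer $m\ge2$, a randomized estimator using $nm$ density evaluations and $\mathrm{poly}(n,m)$ arithmetic operations satisfies
$$\mathcal R_n(\hat\tau)\le\inf_{\tau'}\mathcal R_n(\tau')+CM\,\frac{1+k\log(vI)}{\log m}+M\eta_n.$$

**Corollary 4.2 (No gap in logarithmic dimension).** Suppose $k=O(\log n)$, $vI=O(1)$ and $\eta_n\to0$. For every fixed $M$ and $\delta>0$, polynomially many operations and density evaluations achieve the minimax risk within $\delta$, for all large $n$.

Corollary 4.2 applies to model (1) with errors (3) when $K=O(\log n)$. The condition $K/\log n\to\infty$ in Corollary 3.2(i) is therefore sharp.

## 5 Discussion

Bounded Fisher information keeps ATE estimation at the root-$n$ scale, but under (H1) it does not make efficient estimation tractable. Under (H2), approaching the minimax risk in our example takes time exponential in $k$. Theorem 4.1 shows that exponential time is enough in general. Under that hypothesis, a computable extension of Kim's theory beyond logarithmic dimension must restrict the design or the errors by more than uniform bounds on variance and information.

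We do not know whether a similar gap occurs for unimodal errors of bounded information. We also do not know whether Theorem 4.1 has an adaptive counterpart for unknown densities that vary with $n$.

## Supplementary Material

In Sections S1–S3, $\lambda$ is fixed and sufficiently large in terms of $\rho,\delta,\kappa_0$. Constants in $O(\cdot)$ depend only on $\rho$. The symbols $o$, $o_p$ and $O_p$ refer to $n\to\infty$ with $\lambda$ fixed, uniformly over $\Theta$. We repeatedly use
$$qK\le n\le2qK,\qquad p\le\lambda^{-16},\qquad \omega\ge\lambda^{27/2},\qquad J:=p\kappa^2\omega^2/2=\lambda^9/2.$$

### S1 Properties of the error law

Let $[x]_z$ be the point of $z+h\mathbb Z$ nearest to $x$. For $|c|\le1$, let $\nu_c$ be the law on $[0,h)$ with density $h^{-1}(1+c\cos\omega z)$. The uniform factor in $\bar\varphi_\sigma$ gives
$$\int\bar\varphi_\sigma(y-x)e^{\mathrm ij\omega y}\,dy=0\qquad\text{for all }x\text{ and all integers }j\ne0. \tag{S1}$$

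**Lemma S1.** If $G\sim N(x,\sigma^2)$ and $Z\sim\nu_c$ are independent, then $[G]_Z$ has density $\bar\varphi_\sigma(y-x)(1+c\cos\omega y)$. For $|c|<1$, the Fisher information of this density is at most
$$\left\{\frac{\sqrt{1+|c|}}\sigma+\frac{|c|\omega}{\sqrt{2(1-|c|)}}\right\}^2.$$

*Proof.* Given $G$, the variable $[G]_Z$ has density $h^{-1}(1+c\cos\omega y)$ on $|y-G|<h/2$. Averaging over $G$ gives the first claim. The score is the sum of the logarithmic derivatives of the two factors. Convolution does not increase information, so the first has second moment at most $(1+|c|)/\sigma^2$. By (S1), the second has second moment at most $c^2\omega^2/\{2(1-|c|)\}$. Apply Minkowski's inequality. ∎

Thus (3) is a density, and it is symmetric, positive and analytic. Since $|[G]_Z-G|\le h$, we have $v=1+O(pL^2)=1+O(\lambda^{-8})$. Define
$$\Gamma_j(u)=\mathbb E\big[1\{|u+\varepsilon|>b\}e^{\mathrm ij\omega\varepsilon}\big].$$

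**Lemma S2.** Uniformly for $|u|\le5$, each of
$$\Gamma_0(u)-p,\qquad \Gamma_1(u)-p\kappa/2,\qquad \Gamma_2(u),\qquad \Gamma_1'(u)$$
is $O(p\lambda^{-2})$. Moreover, $I=J\{1+O(\lambda^{-1})\}$.

*Proof.* By (S1), the Fourier transform of $f_*$ equals $1,\kappa/2,0$ at $0,\omega,2\omega$. Since $f_*\le1/L$, the excluded interval has $f_*$-mass at most $2b/L\le4\lambda^{-2}$. The standard normal tail and density beyond $b-5$ are $O(b^{-16})=O(p^2)$. This gives the first three estimates. Also,
$$|\Gamma_1'(u)|\le f(b-u)+f(-b-u)=O(p/L+p^2).$$

Convexity of Fisher information and Lemma S1 give $I\le J\{1+O(\lambda^{-1})\}$. For the reverse bound, take $w(y)=1\{|y|>b\}\sin\omega y$, which is Lipschitz because $b\in h\mathbb Z$. Integration by parts and Cauchy–Schwarz give
$$I\ge\frac{\{\mathbb Ew'(\varepsilon)\}^2}{\mathbb Ew(\varepsilon)^2}=\frac{2\omega^2\{\operatorname{Re}\Gamma_1(0)\}^2}{\Gamma_0(0)-\operatorname{Re}\Gamma_2(0)}=J\{1+O(\lambda^{-1})\}.\qquad∎$$

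### S2 Proof of Theorem 3.1(a) and (b)

**Lower bound in (a).** Set $M_0=16\pi^2V/\delta$ and $a=\tfrac12\sqrt{M_0/n}$. Draw $t$ from the density $a^{-1}\cos^2\{\pi t/(2a)\}$ on $[-a,a]$. Its Fisher information is $\pi^2/a^2=n\delta/(4V)$. The mean $tH/V$ has the form (1) with $\tau=t$, once its intercept is absorbed into the first factor. It belongs to $\Theta$ for large $n$.

For any estimator, let $\bar\tau$ be its projection onto $[-a,a]$ and define
$$\Lambda=n(\bar\tau-t)^2\le\min\{n(\hat\tau-t)^2,M_0\}.$$
We use the van Trees inequality (Gill and Levit, 1995) in the following form. Suppose $\mathcal G$ is independent of $t$ and contains the covariates and treatments. Suppose that, given $\mathcal G$, the variables $Y_i-tH_i/V$ are independent of each other and of $t$, with Fisher informations $I_i$. Then
$$\mathbb E(\Lambda\mid\mathcal G)\ge V\Big\{\frac1{nV}\sum_iH_i^2I_i+\frac\delta4\Big\}^{-1}. \tag{S2}$$
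Taking $I_i=I$ and applying Jensen's inequality gives $\mathcal R_n\ge V/(I+\delta/4)\ge(1-\delta)\mathcal B_{\rm pool}$.

**Upper bound in (a).** Put
$$d=(\tau-\tilde\tau)A+(\gamma-\tilde\gamma)S,\qquad D=|\tau-\tilde\tau|+|\gamma-\tilde\gamma|.$$
Both pilots are unbiased, and $\mathbb ED^2=O(\lambda/n)$. We may therefore work on the event $D\le n^{-1/2}K^{1/8}$, whose probability tends to one. Since $\omega^2/n\le\lambda^7/K$, on this event $\omega D=o(1)$ and $\omega D^2=o(n^{-1/2})$.

Condition on $\mathcal I_1$. Then
$$\mathbb E\{\chi(\vartheta)\mid A,W\}=e^{\mathrm i\{\omega d+\omega\theta(U)-\vartheta(U)\}}\,\Gamma_1\{d+\theta(U)\}.$$
With $c(\vartheta)=\mathbb E\cos\{\omega\theta(U)-\vartheta(U)\}$, Lemma S2 gives
$$\mathbb E\operatorname{Re}\chi(\vartheta)=(p\kappa/2)\{c(\vartheta)+O(\lambda^{-1})\}.$$
Some grid point has $c(\vartheta)\ge1-O(\lambda^{-2})$. The variable $\operatorname{Re}\chi(\vartheta)$ is bounded by one and has second moment at most $2p$. By Bernstein's inequality, its average over $\mathcal I_2$ deviates from its mean by more than $p\kappa\lambda^{-1/4}$ with probability at most $2\exp(-\lambda^{1/2}K/12)$. A union bound over $\lambda^{4K}$ points shows that $c(\hat\vartheta)\ge1-O(\lambda^{-1/4})$ with probability tending to one.

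Condition also on $\mathcal I_2$, within this event, and write $\chi=\chi(\hat\vartheta)$. Define
$$\zeta(x)=\mathbb E\big[e^{\mathrm i\{\omega\theta(U)-\hat\vartheta(U)\}}\Gamma_1\{x+\theta(U)\}\big].$$
For $|x|\le1$, both $\zeta$ and $\zeta'$ are $O(p\kappa)$. Also,
$$z:=\operatorname{Re}\zeta(0)=(p\kappa/2)\{1+O(\lambda^{-1/4})\}.$$
Independence of $U$ and $(A,S)$ gives $\mathbb E(\chi\mid A,S)=e^{\mathrm i\omega d}\zeta(d)$. Hence
$$\mathbb E(\operatorname{Im}\chi\mid A,S)=\operatorname{Im}\zeta(0)+\omega zd+O\{p\kappa(D+\omega^2D^2)\}.$$
Since $\mathbb EH=0$ and $\mathbb E(Hd)=\tau-\tilde\tau$,
$$\frac{\mathbb E(H\operatorname{Im}\chi)}{\omega z}=\tau-\tilde\tau+O(D/\omega)+o(n^{-1/2}).$$

The average of $\operatorname{Re}\chi$ over $\mathcal I_3$ is $z\{1+o_p(1)\}$, because $np\kappa^2\to\infty$. Also,
$$\mathbb E\{(\operatorname{Im}\chi)^2\mid A,W\}\le(\Gamma_0+|\Gamma_2|)/2=(p/2)\{1+O(\lambda^{-2})\}.$$
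Writing $\mathbb P_3$ for the average over $\mathcal I_3$, we obtain from (4)
$$\hat\tau-\tau=\frac{(\mathbb P_3-\mathbb E)(H\operatorname{Im}\chi)}{\omega z}+O(D/\omega)+o_p(n^{-1/2}).$$
After multiplication by $\sqrt n$, the first term has second moment at most $(V/J)\{1+O(\lambda^{-1/4})\}$. The second has second moment $O(\lambda/\omega^2)=O(\lambda^{-26})$. The last term and the excluded events contribute $o(1)$ to the truncated risk. Lemma S2 now gives
$$\mathcal R_n(\hat\tau)\le\{1+O(\lambda^{-1/4})\}\mathcal B_{\rm pool}+o(1).$$

**Part (b).** Let $\mathbf D$ have rows $(A_i-\tfrac12,S_i-\tfrac12)$. Their covariance matrix $\Sigma$ satisfies $(\Sigma^{-1})_{11}=V$. Let $Q$ be the projection onto the orthogonal complement of the factor indicators. It is independent of $\mathbf D$ and has rank at least $n-4K$. The rows of $\mathbf D$ are bounded, centered and independent, so
$$\mathbf D^\top Q\mathbf D=\operatorname{tr}(Q)\Sigma+O_p(\sqrt n).$$
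With probability tending to one, least squares is thus defined and conditionally unbiased for $\tau$, with variance $v\{(\mathbf D^\top Q\mathbf D)^{-1}\}_{11}$. Its truncated risk is at most $Vv/(1-4/q)+o(1)$. ∎

### S3 Proof of Theorem 3.1(c) and Corollary 3.2

We generate data from (1) so that most outliers depend on $\theta$ only through a noisy parity. We then replace those parities by XOR equations. Call a pair $x=(j,u)$ a *level*, and identify $U_i$ with its set of four levels.

**Step 1: the reference experiment.** Draw $t$ as in Section S2. Independently for each level, let
$$\theta_x\sim(h/2)\,\mathrm{Binomial}(3,1/2),\qquad s_x=e^{\mathrm i\omega\theta_x}.$$
The $s_x$ are independent fair signs, and $0\le\theta(U_i)\le6h$.

Consider the normal densities with variance $L^2-1+1/\lambda\ge1$ and means $u\in[0,6h]$. Their pointwise minimum has mass at least $1-6h/\sqrt{2\pi}\ge1-3h$. Each can therefore be written as a mixture $(1-3h)\phi_*+3h\phi_u$, where $\phi_*$ does not depend on $u$.

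For each unit, draw $(A_i,S_i,U_i)$, a variable $\xi_i\sim N(0,1-1/\lambda)$, and a type, all independently. Then draw $G_i$ as follows.

| Type | Probability | Law of $G_i$ |
|---|---|---|
| Clean | $1-p$ | $\sum_{x\in U_i}G_{ix}$, with independent $G_{ix}\sim N\{\theta_x,1/(4\lambda)\}$ |
| Generic | $p(1-3h)$ | $\phi_*$ |
| Exceptional | $3hp$ | $\phi_{\theta(U_i)}$ |

For a clean unit, set $Y_i=tH_i/V+\xi_i+G_i$. For any other unit, draw an independent sign $e_i$ of mean $\kappa$ and set
$$B_i=e_i\prod_{x\in U_i}s_x,\qquad Z_i\sim\nu_{B_i},\qquad Y_i=tH_i/V+[\xi_i+G_i]_{Z_i}.$$

Clean errors are standard normal. For the other units, use the identity
$$\Big(\prod_{x\in U_i}s_x\Big)\cos\omega y=\cos\omega\{y-\theta(U_i)\}.$$
After averaging over the two outlier types and over $e_i$, Lemma S1 shows that their errors have density $f_*$. Given $(t,\theta)$, the data therefore follow (1) exactly, with $\tau=t$ and coefficients in $\Theta$. For an estimator as in (c), it follows that
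$$\mathbb E_{\rm ref}\Lambda\le(1-\delta)\mathcal B_{\rm np}. \tag{S3}$$

**Step 2: isolating the leaked signs.** Condition on the types and on the tuples $U_i$ of the nongeneric units. Suppose level $x$ occurs in $d_x$ clean units. Let $Q_\pm$ be the density of $\mathbf G_x=(G_{ix})_i$ given $s_x=\pm1$. Mark $x$ with probability
$$1-\frac{\min(Q_+,Q_-)(\mathbf G_x)}{Q_{s_x}(\mathbf G_x)},$$
taken to be zero if $d_x=0$. Also mark every level of an exceptional unit. Call the marked set $R_0$.

Let $\mathcal F_0$ record the types, the nongeneric tuples, all $G_i$ and $G_{ix}$, the exceptional labels, $R_0$, and the signs on $R_0$. We claim:

> Given $\mathcal F_0$, the signs outside $R_0$ and the generic tuples are mutually independent and uniform.

Indeed, levels untouched by exceptional units are conditionally independent of each other and of the remaining levels. On the event that such a level is unmarked, the joint density of $(s_x,\mathbf G_x)$ is $\tfrac12\min(Q_+,Q_-)$, which does not involve $s_x$. The generic tuples play no part in $\mathcal F_0$.

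The first rule marks $x$ with probability $\mathrm{TV}(Q_+,Q_-)$. By sufficiency, this distance can be computed from the average of $\mathbf G_x$, whose noise variance is $\sigma^2=1/(4\lambda d_x)$. The two densities of that average differ by one quarter of a third finite difference of $\varphi_\sigma$ with step $h/2$. Hence
$$\mathrm{TV}(Q_+,Q_-)=O(h^3\|\varphi_\sigma'''\|_1)=O\{(h^2\lambda d_x)^{3/2}\}.$$
Since $\mathbb Ed_x^{3/2}=O(q^{3/2})$, the marking probability is $O(\lambda^{-9})$. The expected number of exceptional units is $3hpn=O(\lambda^{-9}K)$. Consequently,
$$\mathbb E|R_0|=O(\lambda^{-9}K). \tag{S4}$$

**Step 3: closing the marked set.** Start from $R_0$. While some unexposed generic unit has at least two levels in the current set, *expose* it and add its levels to the set. Let $R$ be the final set and $\mathcal E$ the set of exposed units. The order is irrelevant, because $R$ is the smallest superset of $R_0$ containing every generic tuple that meets it at least twice. Call the other generic units *hidden*.

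Let $m$ be the number of generic units and $l=\lceil\lambda^{-8}K\rceil$. Let $\Omega$ be the event that
$$m\le4\lambda^4K,\qquad |R_0|\le l,\qquad |\mathcal E|<l,\qquad\text{and at most }l\text{ units are exceptional}.$$
Binomial concentration handles the first condition. Markov's inequality, with (S4) and the bound preceding it, handles the second and fourth.

For the third, note that each exposure adds at most two levels. If $|\mathcal E|\ge l$, then $l$ generic tuples lie in $R_0\cup R'$ for some set $R'$ of $2l$ levels. A uniform tuple lies in a given set of at most $3l$ levels with probability at most $\{3l/(4K)\}^4$. Given $\mathcal F_0$ and the first two conditions, the probability that $|\mathcal E|\ge l$ is therefore at most
$$\binom{4K}{2l}\binom ml\Big(\frac lK\Big)^{4l}\le\Big(\frac{4e^3ml}{K^2}\Big)^l=\{O(\lambda^{-4})\}^l=o(1).$$
Thus
$$\mathbb P(\Omega)\ge1-O(\lambda^{-1})-o(1), \tag{S5}$$
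and $|R|\le3l\le K/8$ on $\Omega$.

Fix a possible value $(E,u_E)$ of the exposed set and its tuples. This value determines $R$. The event that it occurs is exactly
$$\{U_E=u_E\}\cap\bigcap_{i\text{ generic},\ i\notin E}\{|U_i\cap R|\le1\}.$$
Indeed, on this event the units in $E$ can be exposed in a feasible order, after which no other unit qualifies. The event is a product over units, so conditioning on it keeps the hidden tuples independent.

Enlarge $\mathcal F_0$ to $\mathcal F_1$ by recording $\mathcal E$, its tuples and labels, the signs on $R$, and $U_i\cap R$ for every hidden unit. Given $\mathcal F_1$, the following are mutually independent:

- the three or four unrecorded coordinates of each hidden tuple, each uniform on its factor's levels outside $R$;
- the signs outside $R$, which are fair;
- the hidden noises $e_i$, which have mean $\kappa$.

**Step 4: inserting the XOR instance.** Divide its $5K$ variables into five blocks of size $K$, and identify the first four blocks with the levels. We form a list of equations for each $F\subseteq\{1,2,3,4\}$ with $|F|\ge3$.

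For $|F|=3$, use the clauses with one variable in each block of $F$. For $|F|=4$, pair clauses of block types $\{1,2,5\}$ and $\{3,4,5\}$ that share their fifth-block variable. Pair them in order of appearance, use each clause at most once, and multiply the two labels. The shared secret sign cancels. Finally, multiply the labels by independent signs so that the planted noise has mean $\kappa$ in every list. This is possible because $\kappa\le\kappa_0^2$.

A clause has a given type with three distinct blocks with probability at least $6/125$. For each fifth-block variable, the two counts to be paired are asymptotically independent Poisson variables with mean $6C_0/25$. Choose $C_0$ large enough that every list has expected length at least $16\lambda^4K$. Changing one clause changes a length by at most one. By the bounded-differences inequality, all lengths exceed $8\lambda^4K$ with probability $1-o(1)$.

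The selection uses only block types and fifth-block variables. Hence the entries of each list have independent uniform coordinates and independent noises, and this independence also holds across lists.

The test now runs Steps 1–3 using its own randomness. On $\Omega$, it deletes the list entries that meet $R$. Each entry survives with probability at least $7/8$, so every list retains at least $m$ entries with probability $1-o(1)$.

For each hidden unit, the test takes the next unused entry from the list indexed by its unrecorded coordinates. It replaces those coordinates by the coordinates of that entry. It replaces $B_i$ by the entry's label times $\prod_{x\in U_i\cap R}s_x$, using its own signs on $R$. It then redraws $Z_i$ and recomputes $Y_i$.

Under the planted law, the XOR secret outside $R$ supplies independent fair signs. By Step 3, the new hidden tuples and labels have the same law given $\mathcal F_1$ as the old ones. The data are generated from these variables, $\mathcal F_1$, and independent randomness that includes $t$. So $(t,\text{data},1_\Omega)$ has its reference law, up to total variation $o(1)$.

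Under the null law, the same argument applies on $\Omega$ with the *erased experiment* in place of the reference experiment. This is the reference experiment with all hidden labels replaced by independent fair signs.

**Step 5: risk in the erased experiment.** Let $\mathcal G$ record $\theta$, all treatments and covariates, the types, all $G_i$ and $G_{ix}$, and the marks. It determines $\Omega$ and is independent of $t$, the $\xi_i$ and the $e_i$. Given $\mathcal G$, the variables $Y_i-tH_i/V$ are independent of each other and of $t$. With $\sigma^2=1-1/\lambda$, Lemma S1 gives the following densities and information bounds.

| Unit | Conditional density | Information |
|---|---|---|
| Clean | $\varphi_\sigma(y-G_i)$ | $\sigma^{-2}$ |
| Hidden | $\bar\varphi_\sigma(y-G_i)$ | at most $\sigma^{-2}$ |
| Exposed or exceptional | $\bar\varphi_\sigma(y-G_i)(1\pm\kappa\cos\omega y)$ | at most $\omega^2$ |

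On $\Omega$, the last row contains at most $2l$ units, and $2l\omega^2\le4n/\lambda$. The $H_i$ are bounded, and $n^{-1}\sum_iH_i^2\to V$ in probability. By (S2) and (S5), for large $\lambda$ and then large $n$,
$$\mathbb E_{\rm erased}(\Lambda1_\Omega)\ge\frac{\{1-O(\lambda^{-1})\}V}{1+\delta/4+O(\lambda^{-1})}-o(1)\ge(1-\delta/2)\mathcal B_{\rm np}. \tag{S6}$$

**Step 6: the decision.** The test rejects if $\Omega$ fails or a list is too short. Otherwise it runs the estimator and accepts with probability $\Lambda/M_0$, which it can compute because it drew $t$. By (S3) and (S6), its advantage is at least
$$\delta\mathcal B_{\rm np}/(2M_0)-o(1)\ge\delta/M_0.$$

The estimator reads at most $T$ digits of each outcome. The simulation uses only finite distributions and explicit Gaussian and trigonometric densities. Each rounding or branching decision compares a continuously distributed variable with thresholds. Working to $\mathrm{poly}(n,T)$ digits therefore changes these decisions with total probability $o(1)$, and the test runs in time $\mathrm{poly}(n,T)$. Enlarging $C_0$ so that it also exceeds $2J$ and $\lambda^4$ completes the proof of Theorem 3.1.

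In case (i) of Corollary 3.2, this running time is $2^{o(K)}$. In case (ii), it is $\mathrm{poly}(K)$. Failure of the corollary for infinitely many $n$ would thus contradict (H2) or (H1), respectively. Finally, if $K=\lfloor n/q\rfloor$ with $q$ fixed, then $\lfloor n/K\rfloor=q$ for large $n$. ∎

### S4 Proof of Theorem 4.1 and Corollary 4.2

Condition on the design. If it is rank deficient, the excess loss is at most $M$, which is counted in $M\eta_n$. Otherwise, let $\mathbf O$ have orthonormal columns spanning those of $\mathbf X$. Put
$$Z=\mathbf O^\top\boldsymbol\varepsilon,\qquad r=\boldsymbol\varepsilon-\mathbf OZ.$$
The vector $r$ is the observed least-squares residual, and $c^\top(\hat\beta_{\rm LS}-\beta)=a^\top Z$ for a known vector $a$. Given $r$, the density of $Z$ is
$$\pi_r(z)\propto\prod_if_{A_i}\{r_i+(\mathbf Oz)_i\}.$$
Write $\ell(x)=\min(nx^2,M)$ and
$$\mathcal R^*=\mathbb E\inf_d\int\ell(a^\top z-d)\,\pi_r(z)\,dz.$$

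**A lower bound for all estimators.** Give $\beta$ the uniform prior on $[-1,1]^k$. The error $D=\hat\beta_{\rm LS}-\beta$ is a function of $\boldsymbol\varepsilon$. Compare this joint law with the one in which $\beta+D$ is uniform on the cube given $\boldsymbol\varepsilon$. Their total variation distance is at most $\mathbb E\min(1,\|D\|_1)$.

Under the second law, $\hat\beta_{\rm LS}$ is independent of $(Z,r)$, so every estimator has risk at least $\mathcal R^*$. Under the uniform prior, every estimator therefore has Bayes risk at least
$$\mathcal R^*-M\,\mathbb E\min(1,\|D\|_1). \tag{S7}$$

**An entropy bound.** Stam's inequality (Stam, 1959; Carlen, 1991) states that a density $\pi$ on $\mathbb R^k$ with $\sqrt\pi$ in the Sobolev space $H^1$ satisfies
$$\int\pi\log\pi\le\frac k2\log\Big(\frac1{c_*k}\int\frac{|\nabla\pi|^2}\pi\Big),$$
where $c_*$ is the numerical constant $2\pi e$. The square root of the joint error density is in $H^1(\mathbb R^n)$, so the inequality applies to almost every $\pi_r$.

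The error scores are independent and centered. Hence $\mathbb E|\nabla\log\pi_r(Z)|^2\le kI$, and also $\mathbb E|Z|^2\le kv$. Let $\phi$ be the density of $k$ independent $N(0,v)$ variables. Jensen's inequality gives
$$\mathbb E\,\mathrm{KL}(\pi_r\|\phi)\le\frac k2\log\frac I{c_*}+\frac k2\log(c_*v)=\frac k2\log(vI). \tag{S8}$$

**The estimator.** Draw $z_1,\dots,z_m$ from $\phi$, and put $w=\pi_r/\phi$. Let $\hat\pi$ be the probability measure with masses proportional to $w(z_j)$, or equal masses if all weights vanish. Computing $\hat\pi$ does not require the normalizing constant of $\pi_r$. Choose $\hat d$ to minimize $\int\ell(a^\top z-d)\,d\hat\pi(z)$, a piecewise quadratic function with at most $2m$ knots. Return
$$\hat\tau=c^\top\hat\beta_{\rm LS}-\hat d.$$
Its error is $a^\top Z-\hat d$, so its risk does not depend on $\beta$.

Fix $r$ and a complex function $F$ with $|F|\le1$. Split $w$ at $\sqrt m$. On $\{w\le\sqrt m\}$ its second moment under $\phi$ is at most $\sqrt m$. For the remainder, use Markov's inequality and $\int\pi_r\log_+w\le\mathrm{KL}(\pi_r\|\phi)+1$. This gives
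$$\mathbb E\Big|\frac1m\sum_jw(z_j)F(z_j)-\int F\pi_r\Big|\le m^{-1/4}+\frac{4\{\mathrm{KL}(\pi_r\|\phi)+1\}}{\log m}=:\Delta_r.$$
Applying the same bound with $F=1$ accounts for normalization. Therefore
$$\mathbb E\Big|\int F\,d\hat\pi-\int F\pi_r\Big|\le2\Delta_r.$$

The function $1-\ell(x)/M=(1-nx^2/M)_+$ has an integrable Fourier transform. By scaling, the $L_1$ norm of that transform does not depend on $n$ or $M$. Apply the last bound to $F(z)=e^{\mathrm iua^\top z}$ and integrate over $u$. For a universal constant $C'$,
$$\mathbb E\sup_d\Big|\int\ell(a^\top z-d)\,d(\hat\pi-\pi_r)(z)\Big|\le C'M\Delta_r.$$
Thus $\hat\tau$ has risk at most $\mathcal R^*+2C'M\,\mathbb E\Delta_r$. Combining this with (S7) and (S8), and averaging over the design, proves Theorem 4.1.

For Corollary 4.2, take $m$ to be a sufficiently large fixed power of $n$. To apply it to (1), set one level to zero in each of the last three factors. The population Gram matrix then has smallest eigenvalue at least a constant times $K^{-2}$. The empirical Gram matrix differs from it by $O_p(K/\sqrt n)$ in operator norm. When $K=O(\log n)$, it follows that $\|\hat\beta_{\rm LS}-\beta\|_1=O_p(K^2/\sqrt n)$, so $\eta_n\to0$. ∎

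## References

Alekhnovich, M. (2003). More on average case vs approximation complexity. *FOCS*.

Alekhnovich, M. and Razborov, A. (2001). Lower bounds for polynomial calculus: non-binomial case. *FOCS*.

Athey, S., Bickel, P., Chen, A., Imbens, G. and Pollmann, M. (2023). Semi-parametric estimation of treatment effects in randomised experiments. *J. R. Stat. Soc. B* 85.

Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborová, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS* 116.

Bickel, P. (1982). On adaptive estimation. *Ann. Statist.* 10.

Brakerski, Z. and Döttling, N. (2020). Hardness of LWE on general entropic distributions. *EUROCRYPT*.

Bresler, G. and Harbuzova, A. (2026). Average-case reductions for k-XOR and tensor PCA. arXiv:2601.19016.

Bruna, J., Regev, O., Song, M. J. and Tang, Y. (2021). Continuous LWE. *STOC*.

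Carlen, E. (1991). Superadditivity of Fisher's information and logarithmic Sobolev inequalities. *J. Funct. Anal.* 101.

Celentano, M., Montanari, A. and Wu, Y. (2020). The estimation error of general first order methods. *COLT*.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28.

Compton, S. and Schramm, T. (2026). Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Diakonikolas, I., Gao, C., Kane, D., Lafferty, J. and Pensia, A. (2025). Information-computation tradeoffs for noiseless linear regression with oblivious contamination. arXiv:2510.10665.

Donoho, D. and Montanari, A. (2016). High dimensional robust M-estimation: asymptotic variance via approximate message passing. *Probab. Theory Related Fields* 166.

Duc, A., Dziembowski, S. and Faust, S. (2014). Unifying leakage models: from probing attacks to noisy leakage. *EUROCRYPT*.

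Feige, U. (2002). Relations between average case complexity and approximation complexity. *STOC*.

Gill, R. and Levit, B. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Girshick, M. and Savage, L. (1951). Bayes and minimax estimates for quadratic loss functions. *Second Berkeley Symposium*.

Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. *Econometrica* 66.

Kim, M. (2026). Structured semiparametric estimation of average treatment effects with treatment-specific non-Gaussian error distributions. arXiv:2604.07770.

Pitman, E. (1939). The estimation of the location and scale parameters of a continuous population of any given form. *Biometrika* 30.

Schoenebeck, G. (2008). Linear level Lasserre lower bounds for certain k-CSPs. *FOCS*.

Stam, A. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control* 2.

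Stone, C. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* 3.
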